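# On the Convergence of Feedback Synthesis in the Moment Approach to Infinite Horizon Discounted Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment approach to optimal control computes polynomial subsolutions of the Hamilton-Jacobi-Bellman equation. A controller is obtained from them by a heuristic that repeatedly maximizes the average of the subsolution near the current state and applies the associated greedy feedback. We prove convergence of this procedure for control-affine discounted problems. In the first part, we show that the accuracy of the relaxations in a region that traps the optimal trajectories depends only on the regularity of the value function there. In the analytic case the error is exponentially small, even if the value function is discontinuous or infinite elsewhere. In the second part, we deduce that the closed loop respects the constraints for all time and is near optimal, with explicit rates. For nonlinear regulators with input saturation, we then show that the required regularity holds at almost every state whose optimal trajectories reach the equilibrium through the interior of the state constraint set. Examples show that neither the exceptional states nor the required solver accuracy can be dispensed with.

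## I. Introduction

We consider infinite horizon discounted optimal control problems (OCPs) with polynomial data and state constraints. Such problems can be written as linear programs over measures, whose duals range over smooth subsolutions of the Hamilton-Jacobi-Bellman (HJB) equation [2], [3]. Building on [4], Kamoutsi, Sutter, Mohajerin Esfahani and Lygeros [1] approximated these programs by a hierarchy of moment and sum-of-squares (s.o.s.) relaxations. The optimal values converge to the value function $V$ as the order $r$ grows.

The purpose of the computation is usually a controller. Henrion, Lasserre and Savorgnan [5] proposed an iterative synthesis, which [1] adapts to the discounted setting. One maximizes the average of a polynomial subsolution over a neighborhood of the current state, applies the control that minimizes its HJB residual, and solves again on leaving the neighborhood. The method performs well numerically, but [1] presents it as a heuristic without a convergence guarantee. The difficulty is that the relaxation controls the values of the subsolution, while the feedback depends on its gradient. Subsolutions can converge uniformly to $V$ while their feedback laws stall far from the target (Example V.2).

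Existing results leave this gap open. For the values, Korda, Henrion and Jones [6] proved the rate $O(1/\log\log r)$. Schlosser, Tacchi and Lazarev [7] improved it to $O(1/\log r)$, and to an algebraic rate when $V$ is globally regular. Global regularity fails already for the pendulum [8]. Jones and Peet [9] bound the loss of a greedy feedback by the $W^{1,\infty}$ error of the approximation, but obtain only $L^1$ convergence for their s.o.s. programs. The near optimality results in [3], [10] need hypotheses on the computed feedback laws themselves. The convergent designs in [11], [12] use, respectively, a different hierarchy and regularizations of the exact value function.

**Contribution.** We give what is, to our knowledge, the first convergence proof for the synthesis of [1], [5]. It holds at every sufficiently large order and for every choice of near optimal solutions.

1. Suppose that a region $K$ in the interior of the state constraint set traps the optimal trajectories. The relaxation error on $K$ is $O((\log r/r)^{1+\theta})$ if $V$ is $C^{1,\theta}$ near $K$. It is $O(e^{-cr})$ if $V$ is analytic there and the optimal control is an unsaturated minimizer of a strictly convex Hamiltonian (Theorem III.1). Nothing is assumed about $V$ elsewhere.
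2. The synthesis keeps the state in $K$ and is asymptotically optimal (Theorem IV.1). In the analytic case this holds for the unmodified algorithm, at an exponential rate. In the Hölder case, which allows bang-bang controls, we use neighborhoods of radius $1/r$ and add a loose bound on the coefficients.
3. For nonlinear regulators with saturation, these hypotheses hold outside a null set in the interior basin of the equilibrium (Theorem V.1 and Corollary V.1).

We do not treat optimal trajectories that touch the boundary of the state constraint set. For costs that are not strictly convex in the control, such as the numerical example of [1], regularity remains a hypothesis.

Several ingredients come from earlier work. Mollified subsolutions appear in [1], [2], polynomial kernels that preserve s.o.s. certificates in [13], and Chebyshev certificates in [14]. Writing the HJB residual of a smooth value function as a sum of squares is due to Berthier et al. [15]. Approximating such squares to obtain fast rates is used by Bach and Rudi [16] for static problems. Section V follows the pattern of regularity results for smooth Hamiltonians [17]–[19], and handles saturation by means of [20], [21].

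**Basic definitions and notations.** We write $\|\cdot\|_S$ for the supremum norm on $S$ and $\operatorname{avg}_S$ for the Lebesgue mean. The Chebyshev polynomials are $T_k$, and $T_\alpha(z)=\prod_iT_{\alpha_i}(z_i)$. The coefficients of a polynomial $p$ in this basis are at most $2^l\|p\|_{[-1,1]^l}$ in absolute value. Positive constants $C,c$ may change from line to line. They depend on the data and on the region considered, but not on degrees or on choices made by the algorithm. We use three classical facts.

- **(F1)** If $S\subset\mathbb R^n$ is a ball of radius $h$ and $\deg p\le k$, then $\|\nabla p\|_S\le k^2h^{-1}\|p\|_S$ [22]. Hence $|p|\ge\|p\|_S/2$ on a fraction $ck^{-2n}$ of $S$, and
$$\|\nabla p\|_S\le Ck^{2n+2}h^{-1}\operatorname{avg}_S|p|.\tag{1}$$
- **(F2)** If $\deg p\le k$ and $|p|\le M$ on $\bar x+[-a,a]^l$, then $|p(\bar x+z)|\le Me^{k\|z\|_1/a}$ for $z\in\mathbb C^l$. This is Bernstein's growth inequality, applied in each variable.
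- **(F3)** If $v$ is real analytic near a compact set $F\subset\mathbb R^l$, there are polynomials $v_d$ of degree at most $d$ with $\|v-v_d\|_{C^1(F)}\le Ce^{-cd}$ and $\|v_d\|_{C^1([-1,1]^l)}\le Ce^{Cd}$. This is the Bernstein-Walsh-Siciak theorem [23] on a finite union of cubes around $F$, combined with (F1) and (F2).

## II. Problem Statement

Let $X\subset\mathbb R^n$, $U\subset\mathbb R^m$ and $\lambda>0$. A trajectory and a measurable control form an *admissible pair* if
$$\dot x(t)=f(x(t),u(t)),\qquad x(t)\in X,\quad u(t)\in U,\qquad t\ge0 .$$
The cost of the pair is
$$J=\int_0^\infty e^{-\lambda t}g(x(t),u(t))\,dt .$$
The value $V(x_0)$ is the infimum of $J$ over admissible pairs with $x(0)=x_0$, and is $+\infty$ if there are none. The following assumption holds throughout.

**Assumption II.1 (Polynomial data).**

- **(A1)** The sets $X=\{q_i\ge0\ \forall i\}$ and $U=\{c_j\ge0\ \forall j\}$ are compact. The finitely many polynomials $q_i(x)$, $c_j(u)$ generate an Archimedean quadratic module $Q\subset\mathbb R[x,u]$.
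- **(A2)** The $c_j$ are concave, of degree at most two, and simultaneously positive at some point.
- **(A3)** $f$ and $g$ are polynomials, $f$ is affine in $u$, and $g$ has degree at most two in $u$, with $R(x):=\nabla_u^2g\succeq0$ for all $x$.

We do not require $\lambda$ to exceed the Lipschitz constant of $f$. After rescaling, $X\times U\subset(-1,1)^{n+m}$. Set $I=[-1,1]^n$ and $\hat I=[-1,1]^{n+m}$.

By convexity, every sequence of admissible pairs has a subsequence that converges to an admissible pair, locally uniformly in the state and weakly in the control. The cost is lower semicontinuous along it. We call this the *compactness property*. In particular, optimal pairs exist wherever $V$ is finite.

The *residual* of a $C^1$ function $\phi$ is
$$\sigma_\phi(x,u):=g(x,u)-\lambda\phi(x)+\nabla\phi(x)\cdot f(x,u).$$
If an admissible trajectory stays in a compact set near which $\phi$ is $C^1$, integration gives
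$$J=\phi(x_0)+\int_0^\infty e^{-\lambda t}\sigma_\phi(x(t),u(t))\,dt.\tag{2}$$
Thus $\phi\le V$ on $X$ whenever $\phi$ is a *subsolution*, that is, $\sigma_\phi\ge0$ on $X\times U$.

Let $Q_r$ consist of the polynomials $s_0+\sum_i s_iq_i+\sum_j s_j'c_j$ with s.o.s. multipliers and all terms of degree at most $2r$. By Putinar's theorem [24], every polynomial that is positive on $X\times U$ lies in some $Q_r$. Define
$$\mathcal D_r:=\{\phi\in\mathbb R[x]:\ \deg\phi\le2r,\ \sigma_\phi\in Q_r\}.$$
The dual relaxation of order $r$ has value $\mathcal J_r^*(x_0)=\sup_{\phi\in\mathcal D_r}\phi(x_0)\le V(x_0)$. Its averaged version on a set $S$ is the semidefinite program
$$\sup\{\operatorname{avg}_S\phi:\ \phi\in\mathcal D_r\}.\tag{3}$$
Let $\mathcal D_r^b$ be the set of $\phi\in\mathcal D_r$ whose Chebyshev coefficients lie in $[-r,r]$. The *bounded program* is (3) with $\mathcal D_r^b$ in place of $\mathcal D_r$.

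Given a radius $h>0$ and a tolerance $\tau\ge0$, the synthesis of [1], [5] is as follows.

1. Let $\bar x$ be the current state, and let $S$ be the closed ball of radius $h$ around $\bar x$.
2. Compute a feasible $\phi$ whose objective in (3) is within $\tau$ of the optimum.
3. Apply $u(t)\in\arg\min_{u\in U}\sigma_\phi(x(t),u)$ until the state reaches $\partial S$.
4. Return to step 1.

The minimizers in step 3 form a convex-valued upper semicontinuous map, so the closed loop has solutions. A *run* is any pair generated in this way, whatever choices are made in steps 2 and 3.

**Definition II.1 (Trapping region).** Let $0<\theta\le1$. A compact set $K$ is a *trapping region of class $C^{1,\theta}$* if there are an open set $\mathcal O\subset\operatorname{Int}X$ and $N\in C^\infty(\mathcal O)$ such that:

- $V$ is finite and locally $C^{1,\theta}$ on $\mathcal O$;
- $K=\{x\in\mathcal O:N(x)\le1\}$;
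- $\nabla N(x)\cdot f(x,u)<0$ whenever $N(x)=1$ and $u$ minimizes $\sigma_V(x,\cdot)$ over $U$.

The region is *analytic* if, in addition, on $\mathcal O$ the function $V$ is real analytic, $R\succ0$, and the minimizer of $\sigma_V(x,\cdot)$ over $\mathbb R^m$ belongs to $U$.

Dynamic programming gives $\min_{u\in U}\sigma_V(x,u)=0$ on $\mathcal O$. Where $R\succ0$, the minimizer is unique and is denoted by $u^*(x)$. On the compact subset of $\{N=1\}\times U$ where $\nabla N\cdot f\ge0$, the residual $\sigma_V$ is positive. Hence, for some $\kappa,c_0>0$,
$$\sigma_V-\kappa\nabla N\cdot f\ge c_0\qquad\text{for $x$ near $\{N=1\}$ and all }u\in U.\tag{4}$$

## III. Accuracy of the Dual s.o.s. Relaxations

**Theorem III.1 (Rates).** *Let $K$ be a trapping region of class $C^{1,\theta}$. There is a compact neighborhood $K^+\subset\mathcal O$ of $K$ such that, for all large $r$, some $\phi_r\in\mathcal D_r^b$ of degree at most $r$ satisfies*
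$$0\le V-\phi_r\le\varepsilon_r\ \text{ on }K^+,\qquad\varepsilon_r=C(\log r/r)^{1+\theta}.$$
*If $K$ is analytic, one can take $\varepsilon_r=Ce^{-cr}$.*

In particular, $V-\mathcal J_r^*\le\varepsilon_r$ on $K$. The proof has three preparatory steps. The first provides one fixed polynomial that handles the state space away from $K$. It is a variant of the equivalence theorem of [1], valid for every $\lambda>0$.

**Lemma III.1 (Strict subsolutions).** *Let $V$ be finite and continuous on a compact set $E\subset X$, and let $\eta>0$. There is a polynomial $W$ with $\sigma_W\ge\lambda\eta$ on $X\times U$ and $\eta\le V-W\le3\eta$ on $E$.*

*Proof.* Multiply $f$ and $g$ by a nonnegative smooth compactly supported cutoff in $x$ that equals one near $X$. Let $V_k$ be the value function without state constraints for the running cost $g_k=g+k\min\{1,\operatorname{dist}(x,X)\}$. It is bounded and uniformly continuous [25, Prop. III.2.1]. The compactness property, applied to the modified system, shows that $V_k\uparrow V$ on $E$. By Dini's theorem we can fix $k$ with $0\le V-V_k\le\eta/2$ on $E$.

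For each constant $u$, dynamic programming gives $\lambda V_k-f\cdot\nabla V_k\le g_k$ in the sense of distributions. Let $\varrho$ be a standard mollifier of radius $\delta$. At a point $x$, the difference $f\cdot\nabla(V_k*\varrho)-(f\cdot\nabla V_k)*\varrho$ equals
$$\int V_k(y)\big[(f(x,u)-f(y,u))\cdot\nabla\varrho(x-y)+\operatorname{div}_yf(y,u)\,\varrho(x-y)\big]dy .$$
The bracket has integral zero, bounded $L^1$ norm, and support within $\delta$ of $x$. So the difference tends to zero uniformly as $\delta\to0$, and $\sigma_{V_k*\varrho}\ge-o(1)$ on $X\times U$. For small $\delta$, take $W$ to be a polynomial sufficiently $C^1$-close to $V_k*\varrho-2\eta$. ∎

Next we join $W$ to $V$. For $C^1$ functions $\phi_0,\phi_1,\nu$ and $\chi$, the product rule gives
$$\sigma_{\phi_0+\chi(\nu)(\phi_1-\phi_0)}=\chi(\nu)\sigma_{\phi_1}+(1-\chi(\nu))\sigma_{\phi_0}+\chi'(\nu)(\phi_1-\phi_0)\nabla\nu\cdot f.\tag{5}$$
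Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$.

**Lemma III.2 (Gluing).** *There are polynomials $\nu,W$, constants $\gamma_1,\gamma_2>0$ and continuous functions $\alpha_0,\dots,\alpha_3:\mathbb R\to[0,1]$ with the following properties. Put $w=V-W$ and*
$$K^+=I\cap\{\nu\le-1\},\qquad\Sigma=I\cap\{-1\le\nu\le2\},\qquad E=K^+\cup\Sigma,$$
$$Z_0=\sigma_V,\quad Z_1=\sigma_V-\gamma_1w\nabla\nu\cdot f,\quad Z_2=\sigma_W-\gamma_2w\nabla\nu\cdot f,\quad Z_3=\sigma_W .$$

*(i) $K\subset\operatorname{Int}K^+$ and $E\subset\mathcal O$.*

*(ii) $Z_1,Z_2>0$ on $\Sigma\times U$, and $Z_3>0$ on $X\times U$.*

*(iii) $\alpha_1$ and $\alpha_2$ vanish outside $[0,1]$, and*
$$\chi=\alpha_0+\alpha_1,\qquad1-\chi=\alpha_2+\alpha_3,\qquad-\chi'=\gamma_1\alpha_1+\gamma_2\alpha_2.\tag{6}$$

*Proof.* Shrink $\mathcal O$ to a relatively compact neighborhood of $K$. For small $\delta$, the set $\{N\le1+\delta\}$ is compact and (4) holds on $\{1\le N\le1+\delta\}$. Take a smooth function on $\mathbb R^n$ that equals $10(N-1)/\delta-4$ on $\{N\le1+\delta\}$ and is at least $5$ elsewhere. A sufficiently close $C^1(I)$ polynomial approximation $\nu$ satisfies (i), and
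$$\sigma_V-\kappa'\nabla\nu\cdot f>0\ \text{ on }\Sigma\times U,\qquad\kappa'=\kappa\delta/10.\tag{7}$$

For $\eta>0$, take $W$ from Lemma III.1 on $E$. Set
$$\gamma_1=\frac{\kappa'}{3\eta},\qquad\gamma_2=\frac{\lambda}{4\|\nabla\nu\cdot f\|_{\hat I}}.$$
Since $0<\gamma_1w\le\kappa'$ and $\sigma_V\ge0$, inequality (7) gives $Z_1>0$ on $\Sigma\times U$. Also $Z_2\ge\lambda\eta/4$ there. This proves (ii).

Since $\chi'=0$ wherever $\chi=0$, there is $\epsilon\in(0,\frac12)$ such that $|\chi'|\le\gamma_2/2$ wherever $\chi\le\epsilon$. The constant $\gamma_2$ does not depend on $\eta$, so we can choose $\eta$ with $\gamma_1\epsilon\ge\max|\chi'|$. Then
$$a:=\frac{-\chi'}{\gamma_1\chi+\gamma_2(1-\chi)}$$
takes values in $[0,1]$. The functions $\alpha_0=(1-a)\chi$, $\alpha_1=a\chi$, $\alpha_2=a(1-\chi)$ and $\alpha_3=(1-a)(1-\chi)$ satisfy (iii). ∎

The last step absorbs approximation errors into $Q_r$. Part (i) is the argument of [14].

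**Lemma III.3 (Small polynomials).** *Let $p\in\mathbb R[x,u]$ have degree at most $d\ge2$, with $\|p\|_{\hat I}\le1$. Then (i) $Cd^{n+m}+p\in Q_{d+C}$, and (ii) $3+p\in Q_{\lceil Cd\log d\rceil}$.*

*Proof.* Write $z=(x,u)$. By Putinar's theorem, each $1-z_i^2$ lies in a fixed $Q_{r_1}$. The polynomial $1-T_k(z_i)^2$ is $1-z_i^2$ times a square. The identities
$$1-T_\alpha^2=\sum_i(1-T_{\alpha_i}^2)\prod_{j<i}T_{\alpha_j}^2,\qquad2(1\pm T_\alpha)=(1\pm T_\alpha)^2+1-T_\alpha^2$$
give $1\pm T_\alpha\in Q_{|\alpha|+r_1}$. Expanding $p$ in the Chebyshev basis proves (i).

Let $s_k$ be the Taylor polynomial of $\sqrt{2+t}$ of degree $k$. Then $2+p-s_k(p)^2$ has degree at most $2kd$ and is $O(2^{-k})$ on $\hat I$. Apply (i) to this remainder with $k=\lceil C\log d\rceil$ to obtain (ii). ∎

*Proof of Theorem III.1, Hölder case.* Let $\psi=W+\chi(\nu)w$ on $E$ and $\psi=W$ elsewhere. This function is locally $C^{1,\theta}$ and equals $V$ on $K^+$. By (5) and (6), $\sigma_\psi=\sum_k\alpha_k(\nu)Z_k\ge0$ on $E\times U$. Outside $E$ the residual is $\sigma_W$. Thus $\sigma_\psi\ge0$ on $X'\times U$ for a neighborhood $X'$ of $X$. After a cutoff away from $X$, we may also assume that $\psi$ is supported in $I$.

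Let $\zeta\ge0$ be smooth, equal to one near $I$, and supported in $[-2,2]^n$. Write $q_i^-=\max\{-q_i,0\}$. For a large constant $M$, set
$$m_i=M\zeta q_i^-,\qquad s=\zeta\Big(\sigma_\psi+M\sum_i(q_i^-)^2\Big).$$
Then $s\ge0$ on $\mathbb R^n\times U$, and
$$\zeta g-\lambda\psi+\nabla\psi\cdot f=s+\sum_im_iq_i.\tag{8}$$
For fixed $y$, the function $s(y,\cdot)$ is a convex quadratic that is nonnegative on $U$. By (A2) and Lagrange duality, it is a nonnegative combination of the $c_j$ plus a quadratic that is nonnegative on $\mathbb R^m$. Hence $s(y,\cdot)\in Q_1$.

Let $\rho$ be the probability density on $[-3,3]^n$ proportional to $\prod_i\big(T_{2d+1}(z_i/3)/z_i\big)^4$. On that cube it is even and is the square of a polynomial. We have $|T_{2d+1}(t)/t|\le\min\{2d+1,1/|t|\}$, and this quotient is at least $cd$ for $|t|\le c/d$. Therefore
$$\int|z|^b\rho(z)\,dz\le Cd^{-b},\qquad0\le b\le2 .$$

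If $v$ is supported in $[-2,2]^n$, then $v*\rho$ agrees on $I$ with a polynomial of degree $O(d)$, with which we identify it. If in addition $v\in C^\theta$ and $a$ is a fixed polynomial, then on $I$
$$a\,(v*\rho)-(av)*\rho=\int\rho(z)\big[v(x)\nabla a(x)\cdot z+O(|z|^{1+\theta})\big]dz=O(d^{-1-\theta}),\tag{9}$$
because $\rho$ is even. Likewise $\psi*\rho-\psi$ and $\zeta*\rho-1$ are $O(d^{-1-\theta})$ on $I$.

The polynomial
$$p:=s*\rho+\sum_iq_i\,(m_i*\rho)$$
is an integral of elements of the finite-dimensional convex cone $Q_{Cd}$, and so belongs to that cone. Convolve (8) with $\rho$, and apply (9) to the pairs $(g,\zeta)$, $(f_l,\partial_l\psi)$ and $(q_i,m_i)$, with $u$ as a parameter. This gives
$$\|\sigma_{\psi*\rho}-p\|_{\hat I}\le Cd^{-1-\theta}.$$
Subtracting a constant $\beta$ from a function adds $\lambda\beta$ to its residual. By Lemma III.3(ii), the polynomial $\psi*\rho-C'd^{-1-\theta}$ therefore has its residual in $Q_{\lceil Cd\log d\rceil}$. It is bounded on $I$ uniformly in $d$, so it satisfies the coefficient bound for large $r$. Take $d=\lfloor cr/\log r\rfloor$. ∎

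*Proof of Theorem III.1, analytic case.* The convolution in $x$ limits the accuracy, so we replace it by a convolution in the scalar variable $\nu$.

First we represent the $Z_k$ by analytic squares. Near $E\times[-1,1]^m$,
$$Z_0=\tfrac12|R(x)^{1/2}(u-u^*(x))|^2=\sum_js_j^2$$
with analytic $s_j$. Choose $\delta>0$ with $Z_1,Z_2\ge3\delta$ on $\Sigma\times U$. Let $L$ be a Lipschitz constant of both functions in $u\in[-1,1]^m$. Let $p(u)$ be a polynomial within $\delta/2$ of $2\delta-L\operatorname{dist}(u,U)$ on that cube. Then $p>0$ on $U$, so $p\in Q$. Moreover, for $k=1,2$, the function $t_k=\sqrt{Z_k-p}$ is analytic near $\Sigma\times[-1,1]^m$.

Use (F3) to approximate $V$, $s_j$ and $t_k$ on these sets by polynomials $P$, $s_{j,d}$ and $t_{k,d}$ of degree at most $d$. Let $Z_k^P$ denote $Z_k$ with $V$ replaced by $P$, and set
$$Y_0=\sum_js_{j,d}^2,\qquad Y_k=p+t_{k,d}^2\quad(k=1,2),\qquad Y_3=\sigma_W .$$
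All $Y_k$ lie in $Q_{Cd}$, and $Y_3=Z_3^P$. The difference $Z_k^P-Y_k$ is $O(e^{-cd})$ for $x\in E$ when $k=0$, and for $x\in\Sigma$ when $k=1,2$. On all of $\hat I$, these differences, $P$ and $\nabla P$ are $O(e^{C_1d})$ for some $C_1$.

Fix $\ell\ge3$ with $|\nu|\le\ell$ on $I$. Let $\beta(t)$ be the multiple of $(1-t^2/(4\ell)^2)^{2k_d}$ with integral one over $[-4\ell,4\ell]$. Taking $k_d=\lceil Cd\rceil$ with $C$ large, we can arrange that
$$\beta(t)=O(\epsilon)\ \text{ for }1\le|t|\le4\ell,\qquad\epsilon:=e^{-(C_1+1)d}.$$
For a continuous function $\alpha$, put
$$\widehat\alpha(t)=\int_{-2\ell}^{2\ell}\alpha(s)\beta(t-s)\,ds .$$
This is a polynomial of degree $O(d)$. If $\alpha\ge0$, it is nonnegative on $\mathbb R$, and hence s.o.s. On $[-\ell,\ell]$ the following hold.

- $\widehat1=1+O(\epsilon)$. Integration by parts gives $(\widehat\chi)'=\widehat{\chi'}+O(\epsilon)$.
- $\widehat\chi$ and $\widehat\alpha_0$ are $O(\epsilon)$ for $t\ge2$, and $\widehat\chi=1+O(\epsilon)$ for $t\le-1$.
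- $\widehat\alpha_1$ and $\widehat\alpha_2$ are $O(\epsilon)$ outside $[-1,2]$.

Define $\phi=W+\widehat\chi(\nu)(P-W)$. The relations (6) are linear, so they also hold for the transformed functions. Together with (5), they give, uniformly on $\hat I$,
$$\sigma_\phi=\sum_k\widehat\alpha_k(\nu)Z_k^P+O(e^{-d})=\sum_k\widehat\alpha_k(\nu)Y_k+O(e^{-cd}).$$
The last sum lies in $Q_{Cd}$, and the remainder is a polynomial of degree $O(d)$. By Lemma III.3(i), the residual of $\phi-Cd^{n+m}e^{-cd}$ lies in $Q_{Cd}$. Finally, $\phi-V=O(e^{-cd})$ on $K^+$, and $\phi$ is bounded on $I$ uniformly in $d$. Take $d=\lfloor cr\rfloor$. ∎

## IV. Optimal Control Synthesis

Fix $h_0>0$ such that every ball of radius $h_0$ centered in $K$ lies in $K^+$.

**Theorem IV.1 (Convergence of the synthesis).** *Let $K$ be a trapping region, and let $\tau\le\varepsilon_r$, with $\varepsilon_r$ from Theorem III.1. Consider either of the following cases.*

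*(a) $K$ is of class $C^{1,\theta}$, $h=1/r$, and step 2 uses the bounded program. Set $e_r=r^{-\theta}(\log r)^{2n+4}$.*

*(b) $K$ is analytic, $1/r\le h\le h_0$, and step 2 uses either program. Set $e_r=e^{-cr}$, for a suitable $c>0$.*

*For all large $r$, every run from $x_0\in K$ is defined on $[0,\infty)$, remains in $K$, and satisfies $J-V(x_0)\le Ce_r$. If $R\succ0$ on $K$, then*
$$|u(t)-u^*(x(t))|\le Ce_r\ \text{ a.e.},\qquad J-V(x_0)\le Ce_r^2 .$$
*In case (b), the same conclusions hold for the single feedback law obtained by solving (3) once with $S=K$.*

The main point is that the rates of Theorem III.1 are fast enough to pass from values to gradients.

**Lemma IV.1 (Gradient estimate).** *In either case, if $\bar x\in K$ and $\phi$ is returned in step 2, then $\|\nabla\phi-\nabla V\|_S\le Ce_r$.*

*Proof.* The polynomial $\phi_r$ of Theorem III.1 is feasible, and $\phi\le V$. Therefore
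$$\operatorname{avg}_S|V-\phi|=\operatorname{avg}_S(V-\phi)\le2\varepsilon_r.\tag{10}$$
In case (b), let $P$ approximate $V$ on $K^+$ as in (F3), with degree $2r$. Apply (1) to $P-\phi$. The resulting factor $Cr^{2n+3}$ is absorbed by decreasing $c$.

In case (a), this factor would be too large, so we first reduce the degree. The coefficient bound gives $\|\phi\|_I\le Cr^{n+1}$. Since $K\subset\operatorname{Int}I$, (F2) shows that
$$|\phi(\bar x+z)|\le Cr^{n+1}\qquad\text{for }z\in\mathbb C^n,\ |z|\le2/r .$$
By Cauchy's estimate on complex lines, the homogeneous Taylor term of degree $j$ at $\bar x$ is at most $Cr^{n+1}2^{-j}$ on $S$. Let $\tilde\phi$ be the Taylor polynomial of degree $k=\lceil C\log r\rceil$. For $C$ large, this estimate and (F1) give $\|\phi-\tilde\phi\|_{C^1(S)}\le r^{-2}$.

Let $L$ be the affine Taylor polynomial of $V$ at $\bar x$. On $S$ we have $|V-L|\le Cr^{-1-\theta}$ and $|\nabla V-\nabla L|\le Cr^{-\theta}$. Hence (10) yields $\operatorname{avg}_S|L-\tilde\phi|\le C\varepsilon_r$. Applying (1) with degree $k$ gives
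$$\|\nabla L-\nabla\tilde\phi\|_S\le Cr(\log r)^{2n+2}\varepsilon_r\le Ce_r .\qquad∎$$

*Proof of Theorem IV.1.* Consider a stage that starts at $\bar x\in K$. For $x\in S$, let $u$ minimize $\sigma_\phi(x,\cdot)$, and let $u^*$ minimize $\sigma_V(x,\cdot)$. Since $\sigma_\phi(x,u)\le\sigma_\phi(x,u^*)$ and $\sigma_V(x,u^*)=0$,
$$\sigma_V(x,u)\le(\nabla V-\nabla\phi)\cdot\big(f(x,u)-f(x,u^*)\big)\le Ce_r|u-u^*|\le Ce_r.\tag{11}$$
For large $r$, (4) and (11) imply that $N$ decreases along the run whenever the state is near $\{N=1\}$. So the run does not leave $K$, and the next stage also starts in $K$. Each stage lasts at least $h/\|f\|_{\hat I}$, so the run is defined for all time.

Identity (2) with $\phi=V$, together with (11), gives $J-V(x_0)\le Ce_r$. If $R\succ0$ on $K$, then $\sigma_V(x,u)\ge c|u-u^*|^2$. In that case (11) gives $|u-u^*|\le Ce_r$ and $\sigma_V\le Ce_r^2$.

For the last assertion, $K$ has smooth boundary and is therefore a union of closed balls of a fixed radius. If (3) is solved with $S=K$, then (10) holds on each of these balls up to a constant factor. Thus (11) holds on $K$. The feedback is Lipschitz near $K$ and points strictly inward on $\partial K$, and we conclude as before. ∎

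The coefficient bound in case (a) is used only to bound $\phi$ near $K$. It can be dropped if any two points of some neighborhood of $K$ can be joined, within $X$, in uniformly bounded time. Indeed, (10) gives a point of $S$ where $\phi\ge-C$. Integrating $\sigma_\phi\ge0$ along the joining trajectories then bounds $\phi$ from below on that neighborhood, while $\phi\le V$ bounds it from above.

## V. Nonlinear Regulators and Illustrative Examples

We now show that for regulators the hypotheses of Theorem IV.1 hold at almost every relevant state.

**Assumption V.1 (Regulator).**

- **(R1)** The origin is interior to $X\times U$, and $f(0,0)=0$, $g(0,0)=0$. Moreover, $g\ge c(|x|^2+|u|^2)$ on $X\times U$, and $R\succ0$ on $X$.
- **(R2)** Let $f_1$ and $g_2$ be the linear part of $f$ and the quadratic part of $g$. There is a symmetric matrix $\Pi$ with
$$\min_{u\in\mathbb R^m}\{g_2(x,u)+\Pi x\cdot f_1(x,u)\}=\tfrac\lambda2\,x\cdot\Pi x,$$
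and the minimizing linear feedback turns $f_1$ into $F_\Pi x$ with $F_\Pi$ Hurwitz.

Condition (R2) holds for all small $\lambda$ if the linearization is stabilizable.

Let $\Omega$ be the set of states with finite value from which every optimal trajectory stays in $\operatorname{Int}X$ and tends to the origin. The condition of [26] gives a way to find subsets of $\Omega$:
$$\{V<a\}\subset\operatorname{Int}X\ \text{ and }\ \lambda V\le\tfrac12\min_{u\in U}g\ \text{ on }\{V<a\}\quad\Longrightarrow\quad\{V<a\}\subset\Omega.\tag{12}$$
Indeed, along an optimal trajectory in this set, $\frac d{dt}V=\lambda V-g\le-g/2$. So the trajectory stays in the set, $\int_0^\infty|x|^2dt<\infty$, and $x(t)\to0$.

**Theorem V.1 (Almost every state is regular).** *Under Assumption V.1, $\Omega$ is an open neighborhood of the origin. There is an open set $\mathcal O\subset\Omega$ such that $\Omega\setminus\mathcal O$ has measure zero and:*

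*(i) every compact subset of $\mathcal O$ lies in a trapping region of class $C^{1,1}$;*

*(ii) the set $\mathcal O_0$ of states in $\mathcal O$ whose optimal control stays in $\operatorname{Int}U$ is open, and every compact subset of it lies in an analytic trapping region.*

Combining this with Theorems III.1 and IV.1 gives the following.

**Corollary V.1 (Convergence for regulators).** *Under Assumption V.1, let $x_0$ be any point of $\Omega$ outside the null set $\Omega\setminus\mathcal O$. Then*
$$V(x_0)-\mathcal J_r^*(x_0)=O\big(r^{-2}(\log r)^2\big).$$
*For all large $r$, every run of the synthesis in case (a) of Theorem IV.1 is admissible and satisfies*
$$J-V(x_0)=O\big(r^{-2}(\log r)^{4n+8}\big).$$
*If the optimal control from $x_0$ does not saturate, both errors are $O(e^{-cr})$. This holds for the unmodified synthesis, with any sufficiently small fixed radius and an exponentially small tolerance.*

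To prove Theorem V.1, let $\upsilon(x,p)$ minimize $g+p\cdot f$ over $U$. By strict convexity, $\upsilon$ is locally Lipschitz for $x$ near $X$. It is semialgebraic, and it is analytic wherever its value lies in $\operatorname{Int}U$. The Hamiltonian system is
$$\dot x=f(x,u),\qquad\dot p=\lambda p-\nabla_x(g+p\cdot f)(x,u),\qquad u=\upsilon(x,p).\tag{13}$$
We begin near the equilibrium, adapting the construction of Lukes [17].

**Lemma V.1 (Local solution).** *There is an open ellipsoid $D\subset X$ centered at the origin such that $V$ is analytic near $\overline D$ and $u^*(\overline D)\subset\operatorname{Int}U$. Optimal trajectories from $D$ follow $u^*$, leave no smaller concentric ellipsoid that they have entered, and tend to the origin. Along them, $(x,\nabla V(x))$ solves (13).*

*Proof.* In the variables $(x,p-\Pi x)$, the linearization of (13) is block triangular, with diagonal blocks $F_\Pi$ and $\lambda\,\mathrm{Id}-F_\Pi^\top$. Its stable manifold is therefore an analytic graph $p=\pi(x)$. Let $u_0(x)=\upsilon(x,\pi(x))$, and let $V_0$ be the cost of this feedback. It is analytic near $0$, and $0\le V_0\le C|x|^2$.

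For variations of the initial state along the stable manifold, (13) gives
$$\frac d{dt}\big(e^{-\lambda t}p\cdot\delta x\big)=-e^{-\lambda t}\delta g .$$
Integration shows that $\nabla V_0=\pi$. Consequently $\sigma_{V_0}\ge c|u-u_0|^2$ near $0$. Since $|u_0|\le C|x|$, also $g\ge c|u-u_0|^2$.

It remains to show that $V=V_0$ near $0$. The inequality $V\le V_0$ is clear. Let $\omega$ be a quadratic Lyapunov function for $F_\Pi$. For small $x$,
$$\nabla\omega\cdot f\le-c|x|^2+C|x||u-u_0|\le C|u-u_0|^2 .$$
Given $\epsilon>0$, choose a smooth nonincreasing $\vartheta:[0,\infty)\to[0,1]$ with small support, equal to one near $0$, and satisfying $|s\vartheta'(s)|\le\epsilon$. A cutoff in $\log s$ has these properties. By (5),
$$\sigma_{\vartheta(\omega)V_0}=\vartheta\sigma_{V_0}+(1-\vartheta)g+\vartheta'(\omega)V_0\nabla\omega\cdot f\ge(c-C\epsilon)|u-u_0|^2$$
on the support of $\vartheta(\omega)$. Elsewhere the residual is $g\ge0$. For small $\epsilon$, the function $\vartheta(\omega)V_0$ is thus a subsolution, and $V\ge V_0$ near $0$.

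Take $D$ to be a small sublevel set of $\omega$. An optimal pair has $\sigma_V=0$ almost everywhere while it is in $D$, so it follows $u^*=u_0$. ∎

Let $D'=\frac12\overline D$.

**Lemma V.2 (Extremals and upper supports).** *Every $\bar x\in\Omega$ is the center of a ball $B\subset\Omega$ with the following properties, for some $T>0$.*

*(i) Optimal trajectories from $B$ stay in a compact subset of $\operatorname{Int}X$ and lie in $D'$ for $t\ge T$. Their limits, as the initial states converge in $B$, are optimal.*

*(ii) $V$ is Lipschitz on $B$. Every optimal trajectory from $z\in B$ lifts to a solution of (13) with $p(t)=\nabla V(x(t))$ for $t\ge T$, and*
$$V(y)\le V(z)+p(0)\cdot(y-z)+C|y-z|^2,\qquad y\in B.\tag{14}$$

*Proof.* From points near $\bar x$, apply an optimal control of $\bar x$ until the state is in $\operatorname{Int}D'$, and then apply $u^*$. This shows that $V$ is finite near $\bar x$ and upper semicontinuous at $\bar x$. By the compactness property, limits of optimal trajectories from points tending to $\bar x$ are optimal from $\bar x$. Each such limit stays in $\operatorname{Int}X$ and enters $\operatorname{Int}D'$, which optimal trajectories do not leave. A subsequence argument now gives $B$ and $T$ as in (i). The assertion about limits holds at every point of $B$, since $B\subset\Omega$.

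Shrink $B$ so that a control that is optimal at one point of $B$, applied on $[0,T]$ at any other point, keeps the state in $X$ and ends in $D$. For such a control $u$, put
$$J_u(y)=\int_0^Te^{-\lambda t}g\,dt+e^{-\lambda T}V(x(T)),\qquad x(0)=y .$$
These functions are uniformly bounded in $C^2(B)$, and $V=\min_uJ_u$ on $B$. So $V$ is Lipschitz. The state constraint is inactive and the terminal cost is smooth, so the maximum principle holds in normal form. It gives (13) and $\nabla J_u(z)=p(0)$, which proves (14). ∎

If $V$ is differentiable at $z\in\Omega$, then (14) forces $p(0)=\nabla V(z)$. The optimal trajectory from $z$ is then unique, and we denote it by $\Phi_t(z)$. Define
$$\mathcal O:=\{x\in\Omega:\ V\text{ is }C^{1,1}\text{ in a neighborhood of }x\}.$$

**Lemma V.3 (Full measure).** *$\Omega\setminus\mathcal O$ is a null set.*

*Proof.* Take $B$ and $T$ from Lemma V.2. Multiply the vector field (13) by a Lipschitz semialgebraic cutoff that equals one near all optimal extremals from $B$. For $y\in D$, let $(\xi(y),\varpi(y))$ be the point reached from $(y,\nabla V(y))$ by flowing backward for time $T$. Both maps are Lipschitz.

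We use two results on nonsmooth maps.

- The time-$T$ flow of a Lipschitz semialgebraic vector field has a conservative Jacobian [20, Thm. 1].
- This property is preserved under composition with $C^1$ maps, and it implies that the Clarke gradient of each component is a singleton almost everywhere [21, Lemmas 4 and 5, Thm. 1, Cor. 1].

Thus $\xi$ is strictly differentiable almost everywhere. Call $y$ *good* if $\xi$ is strictly differentiable at $y$ and $\det D\xi(y)\ne0$. Near a good point, $\xi$ has a Lipschitz inverse [27, Thm. 7.1.1]. By the area formula, the image under $\xi$ of the remaining points is a null set.

Let $x\in B$ lie outside this null set, and suppose that $V$ is differentiable at $x$. Almost every $x\in B$ has both properties. Then $y=\Phi_T(x)$ satisfies $\xi(y)=x$, and so $y$ is good. By Lemma V.2(i) and uniqueness, optimal trajectories from points $x'$ near $x$ are near $y$ at time $T$. They are therefore at $\xi^{-1}(x')$. Hence
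$$\nabla V=\varpi\circ\xi^{-1}$$
at every point of differentiability near $x$. Both $V$ and the right side are Lipschitz, so $x\in\mathcal O$. ∎

**Lemma V.4 (Invariance).** *Let $x\in\mathcal O$ and $t>0$. Then $\Phi_t$ is a bi-Lipschitz map of a neighborhood of $x$ onto a neighborhood of $\Phi_t(x)$, and $\Phi_t(x)\in\mathcal O$.*

*Proof.* For $z$ near $x$, let $(\Phi_t(z),p_t(z))$ be the solution of (13) from $(z,\nabla V(z))$. It is Lipschitz in $z$. Put $y_0=\Phi_t(z)$. This point belongs to $\Omega$, because optimal trajectories can be concatenated.

For $y$ near $y_0$, integrate the system backward from $y$ using the optimal control of $z$. The trajectory stays in $X$ and arrives at a point $z(y)$ near $x$. Dynamic programming gives
$$V(y)\ge e^{\lambda t}\Big(V(z(y))-\int_0^te^{-\lambda s}g\,ds\Big),$$
with equality at $y_0$. The right side is $C^{1,1}$ in $y$, uniformly in $z$. Together with (14) at $y_0$, this yields
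$$|V(y)-V(y_0)-p_t(z)\cdot(y-y_0)|\le C|y-y_0|^2$$
on a neighborhood of $\Phi_t(x)$ that does not depend on $z$.

Compare these expansions for $z$ and $z'$ on the ball around $y_0$ of radius $|\Phi_t(z)-\Phi_t(z')|$. We obtain
$$|p_t(z)-p_t(z')|\le C|\Phi_t(z)-\Phi_t(z')| .$$
The backward flow of (13) is Lipschitz, so also $|z-z'|\le C|\Phi_t(z)-\Phi_t(z')|$. By invariance of domain, the image of $\Phi_t$ is a neighborhood of $\Phi_t(x)$. On it, $V$ is differentiable with Lipschitz gradient. ∎

*Proof of Theorem V.1.* By Lemmas V.1–V.3, $\Omega$ is an open neighborhood of the origin and $\mathcal O$ has full measure in it. On $\mathcal O$, the optimal feedback $u^*(x)=\upsilon(x,\nabla V(x))$ is locally Lipschitz. Its trajectories are the optimal ones. They remain in $\mathcal O$ by Lemma V.4 and tend to the origin, which is stable by Lemma V.1.

The converse Lyapunov theorem [28] now provides a smooth function $N:\mathcal O\to[0,\infty)$ with compact sublevel sets, such that $N(0)=0$ and $\nabla N\cdot f(x,u^*(x))<0$ for $x\ne0$. Its sublevel sets at positive levels are trapping regions and exhaust $\mathcal O$. This proves (i).

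The set $\mathcal O_0$ is forward invariant. It is open because trajectories enter $D$ in locally bounded time and $u^*(\overline D)\subset\operatorname{Int}U$. For $x\in\mathcal O_0$, system (13) is analytic along the extremal, so $\xi$ and $\varpi$ are analytic near $\Phi_T(x)$. By Lemma V.4, $\xi$ is bi-Lipschitz there, so its derivative is invertible. Hence $\nabla V=\varpi\circ\xi^{-1}$ is analytic near $x$. Since $u^*(x)\in\operatorname{Int}U$, it is also the unconstrained minimizer. Applying the converse Lyapunov theorem on $\mathcal O_0$ proves (ii). ∎

We close with three examples. The first shows that Theorem IV.1 also applies without strict convexity. The other two show its limits.

**Example V.1 (Bang-bang control).** Let $f=Fx+Gu$ with $F$ Hurwitz, and let $g$ be jointly convex, possibly independent of $u$. Suppose that an ellipsoid $K=\{N\le1\}\subset\operatorname{Int}X$ satisfies $\nabla N\cdot f<0$ on $\partial K\times U$.

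On a slightly larger ellipsoid all controls are admissible. There, $V$ is convex, and it is also a minimum of functions with uniformly bounded Hessians. So $V$ is $C^{1,1}$, and the synthesis converges from every point of $K$ with cost error $O(r^{-1}(\log r)^{2n+4})$.

**Example V.2 (An error of order $1/r$ is too large).** Let $X=U=[-\frac34,\frac34]$, each described by one quadratic inequality. Take $f=u$, $g=\frac12(x^2+u^2)$ and $\lambda=\frac32$. Then $V=x^2/4$, and $[-0.6,0.6]$ is an analytic trapping region. Put
$$b_d(x)=\Big(\frac{T_{2d+1}(x^2-1/4)}{(2d+1)(x^2-1/4)}\Big)^2,\qquad\phi(x)=\int_0^x\frac s2\,\big(1-b_d(s)\big)\,ds .$$
On $[-1,1]$ we have $0\le b_d\le1$, $b_d(\frac12)=1$ and $\int b_d=O(1/d)$. Thus $0\le V-\phi\le C/d$ and $|\phi'|\le|V'|$. Consequently, in
$$\sigma_\phi=\tfrac12(u+\phi')^2+\big(\tfrac12x^2-\lambda\phi-\tfrac12\phi'^2\big),$$
the second term is nonnegative on $X$. By the Markov-Lukács theorem, $\phi\in\mathcal D_r^b$ for a choice of $d$ proportional to $r$. This $\phi$ is within $C/r$ of the optimum in every call of step 2.

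Its feedback $-\phi'$ vanishes at $\frac12$. From $x_0\in[0.5,0.55]$ the state therefore never falls below $\frac12$, and $J\ge\frac1{12}$, whereas $V(x_0)<0.076$. By contrast, case (a) of Theorem IV.1 shows that a tolerance $r^{-1-\theta}$ suffices for any $\theta>0$. So the exponent one is the threshold.

**Example V.3 (Exceptional states exist).** In unscaled coordinates, let $X$ and $U$ be the centered discs of radii $3$ and $1$ in $\mathbb R^2$. Take $f=u$, $x_0=(2,0)$ and
$$g=|u|^2+|x|^2\big(1+600\,b(x)^2\big),\qquad b(x)=|x|^2-2x_1 .$$
Assumption V.1 holds. Following the circle $b=0$ to the origin at unit speed gives $V(x_0)\le5\pi<16$.

For $\lambda\le1$ we have $V\ge600$ on $\partial X$, since the state needs half a time unit to leave $\{|x|\ge\frac52\}$. The feedback $u=-x/3$ gives $V\le C|x|^2$, uniformly in $\lambda$. Thus (12) with $a=20$ shows that $x_0\in\Omega$ for small $\lambda$.

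A trajectory confined to the axis $x_2=0$ has $g\ge1$ until it reaches $x_1=1$. During the following half time unit it has $g\ge600\cdot\frac9{64}$. For $\lambda\le\frac1{20}$ its cost is therefore at least $20$.

When $S$ is centered on the axis, program (3) is invariant under $(x_2,u_2)\mapsto(-x_2,-u_2)$. Averaging any solution with its reflection gives an equally good one that is even in $x_2$. The feedback of such a solution is Lipschitz and tangent to the axis. So at every order, even with exact optimal solutions, some run never leaves the axis and cannot be near optimal. The words "outside a null set" cannot be removed from Corollary V.1.

## References

[1] A. Kamoutsi, T. Sutter, P. Mohajerin Esfahani, and J. Lygeros, "On infinite linear programming and the moment approach to deterministic infinite horizon discounted optimal control problems," arXiv:1703.09005, 2017.

[2] R. Vinter, "Convex duality and nonlinear optimal control," *SIAM J. Control Optim.*, vol. 31, pp. 518–538, 1993.

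[3] V. Gaitsgory and M. Quincampoix, "Linear programming approach to deterministic infinite horizon optimal control problems with discounting," *SIAM J. Control Optim.*, vol. 48, pp. 2480–2512, 2009.

[4] J. B. Lasserre, D. Henrion, C. Prieur, and E. Trélat, "Nonlinear optimal control via occupation measures and LMI-relaxations," *SIAM J. Control Optim.*, vol. 47, pp. 1643–1666, 2008.

[5] D. Henrion, J. B. Lasserre, and C. Savorgnan, "Nonlinear optimal control synthesis via occupation measures," in *Proc. 47th IEEE CDC*, 2008, pp. 4749–4754.

[6] M. Korda, D. Henrion, and C. N. Jones, "Convergence rates of moment-sum-of-squares hierarchies for optimal control problems," *Systems Control Lett.*, vol. 100, pp. 1–5, 2017.

[7] C. Schlosser, M. Tacchi, and A. Lazarev, "Convergence rates for the moment-SoS hierarchy," *Numer. Algebra Control Optim.*, vol. 16, pp. 105–156, 2026.

[8] H. Han and H. Yang, "On the nonsmooth geometry and neural approximation of the optimal value function of infinite-horizon pendulum swing-up," arXiv:2312.17467.

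[9] M. Jones and M. M. Peet, "Polynomial approximation of value functions and nonlinear controller design with performance bounds," arXiv:2010.06828.

[10] V. Gaitsgory, S. Rossomakhine, and N. Thatcher, "Approximate solution of the HJB inequality related to the infinite horizon optimal control problem with discounting," *Dyn. Contin. Discrete Impuls. Syst. Ser. B*, vol. 19, 2012.

[11] M. Korda, D. Henrion, and C. N. Jones, "Controller design and value function approximation for nonlinear dynamical systems," *Automatica*, vol. 67, pp. 54–66, 2016.

[12] K. Kunisch and D. Vásquez-Varas, "Consistent smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions," *J. Differential Equations*, vol. 411, pp. 438–477, 2024.

[13] M. Laurent and L. Slot, "An effective version of Schmüdgen's Positivstellensatz for the hypercube," *Optim. Lett.*, vol. 17, 2023.

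[14] S. Gribling, E. de Klerk, and J. Vera, "Revisiting the convergence rate of the Lasserre hierarchy for polynomial optimization over the hypercube," preprint, 2025.

[15] E. Berthier, J. Carpentier, A. Rudi, and F. Bach, "Infinite-dimensional sums-of-squares for optimal control," in *Proc. 61st IEEE CDC*, 2022.

[16] F. Bach and A. Rudi, "Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials," *SIAM J. Optim.*, vol. 33, 2023.

[17] D. L. Lukes, "Optimal regulation of nonlinear dynamical systems," *SIAM J. Control*, vol. 7, pp. 75–100, 1969.

[18] P. Cannarsa, H. Frankowska, and T. Scarinci, "Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control," arXiv:1408.5354.

[19] D. Barilari and F. Boarotto, "On the set of points of smoothness for the value function for affine optimal control problems," arXiv:1610.07556.

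[20] S. Marx and E. Pauwels, "Path differentiability of ODE flows," *J. Differential Equations*, 2022; arXiv:2201.03819.

[21] J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," *Math. Program.*, vol. 188, 2021; arXiv:1909.10300.

[22] O. D. Kellogg, "On bounded polynomials in several variables," *Math. Z.*, vol. 27, pp. 55–64, 1928.

[23] J. Siciak, "On some extremal functions and their applications in the theory of analytic functions of several complex variables," *Trans. Amer. Math. Soc.*, vol. 105, pp. 322–357, 1962.

[24] M. Putinar, "Positive polynomials on compact semi-algebraic sets," *Indiana Univ. Math. J.*, vol. 42, pp. 969–984, 1993.

[25] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations*. Birkhäuser, 1997.

[26] V. Gaitsgory, L. Grüne, and N. Thatcher, "Stabilization with discounted optimal control," *Systems Control Lett.*, vol. 82, pp. 91–98, 2015.

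[27] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[28] A. R. Teel and L. Praly, "A smooth Lyapunov function from a class-KL estimate involving two positive semidefinite functions," *ESAIM Control Optim. Calc. Var.*, vol. 5, pp. 313–367, 2000.
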